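# The infinite-power limit of a penalty method for a double obstacle problem with derivative constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine what Wang's power penalty method for a discretized double obstacle problem computes when the penalty constant $\lambda$ is fixed and the power $k$ tends to infinity. For a strongly convex $C^1$ cost and any constraint matrix, the penalty solutions converge to the solution of a double obstacle problem with explicitly tightened bounds. We then consider finite difference discretizations of a convex semilinear Dirichlet energy in dimension $d\ge2$, under the constraints $-g\le\partial_iu\le g$ with $g$ positive. If $g\in C^{d-2,1}$, the convergence is uniform in the mesh for every $\lambda>0$, and we identify the limit under mesh refinement. This smoothness is sharp on the Hölder scale: for every $d\ge 2$ and $0<\nu<1$ there is a problem with $g\in C^{d-2,\nu}$ for which uniform convergence fails for all $\lambda<\max g$.

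**Keywords.** Double obstacle problem, derivative constraints, power penalty method, mesh-independent convergence, Morse–Sard theorem, Whitney arc.

## 1 Introduction

Discretizing a variational problem with lower and upper bounds on derivatives leads to

$$\min_{x\in\mathbb R^m}F(x)\quad\text{subject to}\quad -b\le Ax\le c, \tag{1.1}$$

where $A$ is an $n\times m$ matrix and $b,c\in\mathbb R^n$. Wang [14] approximates the KKT conditions of (1.1) by penalizing the multipliers that have the wrong sign. With $f=\nabla F$, $\lambda>0$ and $k\ge1$, his penalty equation is as follows. (In [14], $c$ is normalized to zero.)

**Problem 1.1** *Find $(x,y,z)\in\mathbb R^m\times\mathbb R^n\times\mathbb R^n$ such that*

$$f(x)-A^\top y+A^\top z=0,\qquad Ax-c+\lambda[y]_+^{1/k}=0,\qquad -Ax-b+\lambda[z]_+^{1/k}=0. \tag{1.2}$$

When $\operatorname{Rank}A=n$ and $f$ is strongly monotone, [14] shows that the error in $x$ is $O(\lambda^{-k})$ as $\lambda\to\infty$. It also reports experiments in which $\lambda$ is fixed and the error decays geometrically in $k$. The theory does not cover this second limit, because its constants depend on $k$. In fact, (1.2) gives $[y]_+^{1/k}+[z]_+^{1/k}=(b+c)/\lambda$, so a multiplier grows exponentially in $k$ as soon as $b_j+c_j>2\lambda$ for some $j$.

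We therefore ask: *for fixed $\lambda$, does the penalty solution converge as $k\to\infty$, to what, and is the convergence uniform in the mesh?*

On a fixed mesh, with $F$ strongly convex, we show that the limit exists for every $\lambda$ and every $A$. It minimizes $F$ under bounds that have been tightened towards a lexicographic centre of the feasible set (Theorem 3.1).

Our main results concern the dependence on the mesh, which we study for the following problem.

**Problem 1.2** *Minimize $\int_\Omega\big(\frac12|\nabla v|^2+G(\cdot,v)\big)$ over the Lipschitz functions $v$ with $v=u_0$ outside $\Omega\subset\mathbb R^d$ and $-g\le\partial_iv\le g$ a.e. for $i=1,\dots,d$.*

Let $d\ge2$, let $G$ be convex in $v$, and let $g$ be positive and of class $C^{d-2,1}$. We prove that the finite difference penalty solutions converge as the mesh size tends to zero and $k\to\infty$, with no relation between the two. The limit solves Problem 1.2 with $g$ replaced by

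$$g_\lambda=\min\big\{g,\ \max\{\lambda-g,\ |\nabla w|_\infty\}\big\}. \tag{1.3}$$

Here $|\cdot|_\infty$ is the maximum norm on $\mathbb R^d$, and the function $w$ depends only on $\Omega$, $g$ and $u_0$ (Theorem 4.1). For $\lambda\ge\sup_\Omega g$, continuity of $g$ suffices for convergence. Without this restriction on $\lambda$, the class $C^{d-2,1}$ cannot be replaced by $C^{d-2,\nu}$ for any $\nu<1$ (Theorem 5.1). In the plane, for example, Lipschitz bounds give mesh-independent convergence and Hölder bounds need not.

The fixed-mesh argument belongs to the line of work of Descloux [5] on the Pólya algorithm and of Cominetti and San Martín [4] on exponential penalties. Those results are finite-dimensional. In infinite dimensions, Alvarez and Flores [1] use power penalties to enforce a uniform gradient constraint. Bonheure and Rossi [2] obtain subsequential limits for $-\Delta_pu-\Delta_qu=0$ as $p\to\infty$, also when the boundary data are too steep for the constraint.

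As Section 2 shows, the penalty in (1.2) for Problem 1.2 is an $L^{k+1}$ approximation of $\operatorname{ess\,sup}(g+|\nabla v|_\infty)$. Convergence of such approximations is usually deduced from uniqueness of absolute minimizers, due to Jensen [7] and extended to Hamiltonians $H(x,p)$ by Miao, Wang and Zhou [9]. That theory requires $\min_pH(x,p)$ to be constant, whereas here it equals $g(x)$. Uniqueness can fail without this condition [16]. For a related periodic problem, Tran and Yu [13] prove properties of subsequential limits and leave convergence of the whole sequence open.

We borrow from [13] the idea of combining variations between two level sets of a difference of functions with a Sard-type theorem. Our Sard lemma adapts the methods of Fathi, Figalli and Rifford [6] and Sorrentino [11] to a critical value that changes from one level set to the next. The counterexample uses Whitney's arc [15]. A failure of Sard's theorem also underlies Mather's examples [8], and alternation on widely separated scales is a known source of divergence [3].

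We use the following assumptions.

**A1.** The feasible set of (1.1) is non-empty, $F\in C^1(\mathbb R^m)$, and $(x-x')^\top(f(x)-f(x'))\ge\alpha\|x-x'\|_2^2$ for some $\alpha>0$ and all $x,x'$.

**A2.** $\Omega\subset\mathbb R^d$ is a bounded Lipschitz domain and $d\ge2$. The function $G\in C^1(\mathbb R^d\times\mathbb R)$ is convex in its last variable. The function $g$ is continuous and bounded on $\mathbb R^d$, with $\inf g>0$. The function $u_0$ is bounded and Lipschitz on $\mathbb R^d$, with $|\nabla u_0|_\infty\le g$ a.e.

**A3.** $g\in C^{d-2,1}_{\rm loc}(\Omega)$.

No rank condition is imposed. This matters because a discrete gradient has more rows than columns.

## 2 The penalty equation and its variational form

Define the slack vector, the feasible set and a penalty function by

$$s(x)=\begin{pmatrix}c-Ax\\ Ax+b\end{pmatrix},\qquad X=\{x:s(x)\ge0\},\qquad P(x)=\frac{\lambda^{-k}}{k+1}\sum_{j=1}^{2n}[s_j(x)]_+^{k+1}.$$

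**Theorem 2.1** *Under A1, Problem 1.1 has a solution. Its first component $x_{\lambda,k}$ is the unique minimizer of $F+P$ over $X$.*

PROOF. The last two equations in (1.2) hold if and only if $x\in X$ and

$$y=\Big(\frac{c-Ax}{\lambda}\Big)^k-\mu_1,\qquad z=\Big(\frac{Ax+b}{\lambda}\Big)^k-\mu_2,$$

where $\mu_1,\mu_2\ge0$ and $\mu_1^\top(c-Ax)=\mu_2^\top(Ax+b)=0$. The first equation then reads

$$f(x)+\nabla P(x)+A^\top\mu_1-A^\top\mu_2=0.$$

These are the KKT conditions for minimizing the strongly convex function $F+P$ over $X$. They are necessary and sufficient because the constraints are linear. $\square$

**Remark 2.1** Let $x^*$ solve (1.1). Adding the variational inequalities for $x^*$ and $x_{\lambda,k}$, and using the convexity of $P$, gives

$$\alpha\|x_{\lambda,k}-x^*\|_2\le\|\nabla P(x^*)\|_2\le\sqrt n\,\|A\|_2\big(\|s(x^*)\|_\infty/\lambda\big)^k.$$

So the error does decay geometrically in $k$ when $\lambda>\|b+c\|_\infty$.

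## 3 Convergence on a fixed mesh

Since $s_j+s_{n+j}=b_j+c_j$, the set $s(X)$ is a compact polytope. Choose $\bar s=s(\bar x)\in s(X)$ whose decreasing rearrangement is lexicographically least.

**Lemma 3.1** *If $x\in X$ and $J=\{j:s_j(x)\ne\bar s_j\}$ is non-empty, then $\max_J\bar s_j<\max_Js_j(x)$. In particular, $\bar s$ is unique.*

PROOF. The midpoint of $s(x)$ and $\bar s$ lies in $s(X)$ and agrees with $\bar s$ outside $J$. Lexicographic minimality therefore gives

$$\max_J\bar s_j\le\max_J\tfrac12(s_j(x)+\bar s_j)<\max_J\max\{s_j(x),\bar s_j\},$$

and the assertion follows. $\square$

**Theorem 3.1** *Assume A1 and fix $\lambda>0$. As $k\to\infty$, $x_{\lambda,k}$ converges to the minimizer of $F$ over*

$$X_\lambda=\{x\in X:\ s_j(x)\le\max\{\lambda,\bar s_j\}\ \text{ for all } j\}.$$

PROOF. Write $x_k=x_{\lambda,k}$. The projection of $x_k$ onto $(\ker A)^\perp$ is bounded and has the same slacks as $x_k$. Hence $F(x_k)$ is bounded above, and $x_k$ is bounded.

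Let $x_k\to x$ along a subsequence, and let $x'\in X$. For large $k$ we have $s(x_k)\ge s(x)/2$, so $x_k+(x'-x)/2\in X$. Theorem 2.1 gives

$$f(x_k)^\top(x'-x)+\sum_j\Big(\frac{s_j(x_k)}\lambda\Big)^k\big(s_j(x')-s_j(x)\big)\ge0. \tag{3.1}$$

Take $x'=\bar x$, let $J$ be as in Lemma 3.1, and suppose that $\mu=\max_Js_j(x)>\lambda$. By the lemma, an index attaining $\mu$ contributes a negative term of size $((\mu+o(1))/\lambda)^k$. Every positive term has $s_j(x)<\bar s_j<\mu$ and is exponentially smaller. This contradicts (3.1). Therefore

$$\max\{\lambda,s_j(x)\}=\max\{\lambda,\bar s_j\}\quad\text{for all }j,$$

and $x\in X_\lambda$.

Now take any $x'\in X_\lambda$. If $s_j(x')>s_j(x)$, the last identity forces $s_j(x)<\lambda$. Thus the positive terms of the sum in (3.1) tend to zero, and $f(x)^\top(x'-x)\ge0$. Every cluster point is therefore the minimizer of $F$ over $X_\lambda$. $\square$

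**Remark 3.1** If $\operatorname{Rank}A=n$, then $\bar s_j=\bar s_{n+j}=r_j:=(b_j+c_j)/2$. In the limit, the interval $[-b_j,c_j]$ keeps its centre and its half-width becomes $\min\{r_j,[\lambda-r_j]_+\}$. For example, the minimizer of $(x-1)^2$ on $[-4,0]$ is $0$. The penalty solutions tend to $-2$ if $\lambda\le2$, to $\lambda-4$ if $2\le\lambda\le4$, and to $0$ if $\lambda\ge4$.

## 4 Convergence under mesh refinement

The preceding proof uses gaps between finitely many slacks, and these gaps can close as the mesh is refined. We now give a different argument for Problem 1.2. From here on A2 is assumed, $x$ denotes a point of $\mathbb R^d$, and $C$ is a generic constant independent of the mesh and of $k$.

Let $h\in\{1,\frac12,\frac13,\dots\}$, and let $e$ run through the $2d$ vectors $\pm e_i$. For a function $v$ on $h\mathbb Z^d$, put

$$\partial_e^hv(x)=\frac{v(x+he)-v(x)}h,\qquad g_e^h(x)=\int_0^1g(x+\tau he)\,d\tau,\qquad s_e^h(v)=g_e^h+\partial_e^hv.$$

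Let $\mathcal K_h$ consist of the $v$ with $v=u_0$ outside $\Omega$ and $s^h_e(v)\ge0$ for all $e$. Equivalently, $|\partial^h_ev|\le g^h_e$ on every edge $[x,x+he]$. Fix a ball $D$ containing the $2$-neighbourhood of $\Omega$, and write $\int_h$ for $h^d\sum_{D\cap h\mathbb Z^d}$.

We also allow $h=0$. Then $v$ is Lipschitz on $\mathbb R^d$, $\partial_e^0$ is the directional derivative, $g_e^0=g$, and $\int_0$ is the integral over $D$. Statements about edges are then read at almost every point. Set

$$\mathcal F_h(v)=\int_h\Big(\frac14\sum_e(\partial_e^hv)^2+G(\cdot,v)\Big).$$

**Problem 4.1** *Find the minimizer $u^h_{\lambda,k}$ over $\mathcal K_h$ of*

$$\mathcal F_h(v)+\frac{\lambda^{-k}}{k+1}\sum_e\int_hs_e^h(v)^{k+1}.$$

For $h>0$, Theorem 2.1 identifies this with Problem 1.1. The unknowns are the nodal values in $\Omega$, the cost is $F=h^{-d}\mathcal F_h$, and $A$ has one row for each edge with an endpoint in $\Omega$. For $h=0$, a unique minimizer exists by the direct method and strict convexity. In both cases, $U=u^h_{\lambda,k}$ satisfies

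$$\mathcal F_h'(U)\theta+\sum_e\int_h\Big(\frac{s_e^h(U)}\lambda\Big)^k\partial_e^h\theta\le0
\quad\text{if }U-\tau\theta\in\mathcal K_h\text{ for some }\tau>0. \tag{4.1}$$

For $v\in\mathcal K_0$, write $S(v)=g+|\nabla v|_\infty=\max_es^0_e(v)$. We use three standard facts.

**(F1)** If $v\in\mathcal K_0$ and $h>0$, then $s_e^h(v)(x)$ is continuous in $x\in\mathbb R^d$, and for a.e. $x$ it is the mean of $s^0_e(v)$ along the edge. Hence $v$ restricts to an element of $\mathcal K_h$. Moreover, if $S(v)\le\psi$ a.e. near an edge, with $\psi$ continuous, then $s^h_e(v)$ is at most the maximum of $\psi$ on that edge.

**(F2)** The elements of all the $\mathcal K_h$ are uniformly bounded and uniformly Lipschitz. If $h_j\to0$, any sequence $v_j\in\mathcal K_{h_j}$ has a subsequence converging uniformly on the nodes to an element of $\mathcal K_0$.

**(F3)** If uniformly Lipschitz grid functions converge uniformly as $h_j\to0$, their difference quotients, extended as step functions, converge weakly in every $L^q(D)$, $q<\infty$. For the restrictions of one Lipschitz function, the convergence is strong.

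A *$\lambda$-limit* is a uniform limit of a sequence $u^{h_j}_{\lambda,k_j}$ with $h_j\to0$ and $k_j\to\infty$, where $h_j=0$ is allowed. Let $\mathcal M_\lambda$ be the set of all $\lambda'$-limits, for all $0<\lambda'\le\lambda$ and all $G$ allowed by A2. This set is non-empty and increases with $\lambda$.

The first lemma gives a strict bound on the slack of a limit near one level set.

**Lemma 4.1** *Let $u\in\mathcal M_\lambda$, $v\in\mathcal K_0$ and $\phi=u-v$. Suppose that $t\ne0$, $L\ge0$ and $T>\lambda$ satisfy*

$$g<T\ \text{ on }\{\phi=t\},\qquad S(v)\le T+L|\phi-t|\ \text{ a.e.}$$

*Then, for some $\varepsilon>0$, $S(u)\le T-\varepsilon$ a.e. in $N=\{|\phi-t|<\varepsilon/2\}$.*

PROOF. Choose $0<\delta<|t|/2$ such that $\lambda\le T-2\delta$ and $g\le T-2\delta$ on $\{|\phi-t|\le2\delta\}$. Let $M$ be the uniform bound in (F2), and put

$$B=(L+2)/\delta,\qquad R=BM+1.$$

Choose $\varepsilon\in(0,\delta)$ with $\log(1+\delta/(2\varepsilon))\ge2R$, and define

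$$\ell(r)=\int_t^r\frac{d\tau}{\varepsilon+|\tau-t|}.$$

Let $u_j=u^{h_j}_{\lambda',k_j}\to u$ with $\lambda'\le\lambda$. Write $h=h_j$, $k=k_j$ and $\phi_j=u_j-v$. Take $j$ so large that $|\phi_j(x)-\phi(x')|\le\varepsilon/2$ whenever $x$ is a node and $|x-x'|\le h$. Our test function is

$$\theta=\max\big\{-R,\ \min\{R,\ \ell(\phi_j)+Bu_j\}\big\}+R\operatorname{sgn}t.$$

If $|\phi(x)-t|\ge\delta$, the truncation equals $R\operatorname{sgn}(\phi(x)-t)$ at both ends of every edge from $x$. In particular, $\theta=0$ outside $\Omega$. If $x\in N$, then $|\ell(\phi_j)|\le\log2$ at both ends, so the truncation is inactive there.

By the mean value theorem, or by the chain rule when $h=0$,

$$\partial_e^h\theta=\vartheta\left(\frac{s_e^h(u_j)-s_e^h(v)}{\varepsilon+|r-t|}+B\big(s_e^h(u_j)-g_e^h\big)\right). \tag{4.2}$$

Here $r$ lies between the values of $\phi_j$ at the two ends, and $0\le\vartheta\le1$. We have $\vartheta=0$ where $|\phi-t|\ge\delta$, and $\vartheta=1$ on $N$.

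For small $\tau>0$, (4.2) shows that $s^h_e(u_j-\tau\theta)$ is a convex combination of $s^h_e(u_j)$, $s^h_e(v)$ and $g^h_e$. Hence $\theta$ is admissible in (4.1). Also, $\theta$ and $\partial^h_e\theta$ are bounded independently of $j$.

Call $(x,e)$ *steep* if $s_e^h(u_j)(x)\ge T-\varepsilon$. Suppose that $(x,e)$ is steep and $\vartheta\ne0$. The edge then lies in $\{|\phi-t|<2\delta\}$, so $s_e^h(u_j)-g^h_e\ge\delta$. Since $|\phi-r|\le\varepsilon/2$ on the edge, (F1) gives

$$s_e^h(u_j)-s_e^h(v)\ge-\varepsilon-L(|r-t|+\varepsilon/2)\ge-(L+1)(\varepsilon+|r-t|).$$

By (4.2) and the choice of $B$, it follows that $\partial^h_e\theta\ge\vartheta$ for every steep pair.

Multiply (4.1) for $u_j$ by $(\lambda')^k$. The term containing $\mathcal F_h'$ and the contribution of the pairs that are not steep are both bounded in absolute value by $C(T-\varepsilon)^k$. Therefore

$$\sum_e\int_h\mathbf 1_N\,s_e^h(u_j)^k\le C(T-\varepsilon)^k.$$

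By Hölder's inequality, the mean of $s^h_e(u_j)$ over any fixed ball in $N$ has upper limit at most $T-\varepsilon$. By (F3), the mean of $s^0_e(u)$ over that ball is at most $T-\varepsilon$. This proves the lemma. $\square$

For a Lipschitz function $\phi$ vanishing outside $\Omega$, define

$$\gamma(t)=\max\{g(x):\phi(x)=t\},\qquad t\ne0,$$

with $\gamma(t)=0$ if the level set is empty. The function $\gamma$ is upper semicontinuous.

We call $(u,v)$ a *$\lambda$-pair* if $u\in\mathcal M_\lambda$, $v\in\mathcal K_0$, and either $v\in\mathcal M_\lambda$ or $S(v)\le\max\{\lambda,S(u)\}$ a.e. For such a pair, put $\phi=u-v$ and

$$T(t)=\lim_{\delta\downarrow0}\ \operatorname*{ess\,sup}_{\{|\phi-t|<\delta\}}\max\{S(u),S(v)\},\qquad t\in\mathbb R,$$

again with the value zero for the empty set. The function $T$ is bounded and upper semicontinuous. Considering intervals with rational endpoints shows that

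$$\max\{S(u),S(v)\}\le T(\phi)\quad\text{a.e.} \tag{4.3}$$

**Lemma 4.2** *For a $\lambda$-pair, $T(t)\le\max\{\lambda,\gamma(t)\}$ for all $t\ne0$.*

PROOF. Suppose that this fails at $t_0\neq0$. Choose an open interval $I\ni t_0$, not containing $0$, on which $\gamma<T(t_0)$. For large $L$, the function $T(r)-L|r-t_0|$ attains its maximum over $\mathbb R$ at some $t\in I$. Then

$$T(t)\ge T(t_0)>\max\{\lambda,\gamma(t)\},\qquad T(r)\le T(t)+L|r-t|\quad\text{for all }r.$$

By (4.3), Lemma 4.1 applies with the constant $T(t)$. Hence the essential supremum of $S(u)$ on some set $\{|\phi-t|<\delta\}$ is less than $T(t)$.

The same is true of $S(v)$. This follows either from $S(v)\le\max\{\lambda,S(u)\}$, or from Lemma 4.1 with $u$ and $v$ exchanged. We have contradicted the definition of $T(t)$. $\square$

Thus, on a level set with $\gamma(t)\ge\lambda$, the slope of $\phi$ must vanish where $g$ is largest. The next lemma shows that such levels form a null set. Write

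$$\operatorname{lip}\phi(x)=\limsup_{x'\to x}\frac{|\phi(x')-\phi(x)|}{|x'-x|}.$$

We need Norton's vanishing lemma [10], in the form given in [6, Lemma 2.8].

*Let $Y\subset\Omega$ and let $r\ge0$ be an integer. Then $Y$ is a countable union of sets $Y_i$, each contained in a $C^1$-embedded compact disk $V_i\subset\Omega$ of dimension at most $d$, with the following property. Every $\psi\in C^{r,1}_{\rm loc}(\Omega)$ that vanishes on $Y$ satisfies $|\psi(x')|\le C_i|x'-x|^{r+1}$ for $x\in Y_i$ and $x'\in V_i$, where $C_i$ depends on $\psi$.*

**Lemma 4.3** *Assume A3. Let $\phi$ be Lipschitz and vanish outside $\Omega$. Let $E\subset\phi(\Omega)\setminus\{0\}$ be a Borel set such that*

$$\operatorname{lip}\phi(x)\le C\big(\gamma(\phi(x))-g(x)\big)\quad\text{for every }x\in\phi^{-1}(E). \tag{4.4}$$

*Then $E$ has measure zero.*

PROOF. Let $Z=\{x\in\phi^{-1}(E):g(x)=\gamma(\phi(x))\}$. This is a Borel set with $\phi(Z)=E$, and $\operatorname{lip}\phi=0$ on $Z$.

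*Step 1.* Let $\Psi:[0,1]^l\to\Omega$ be Lipschitz, where $1\le l\le d$. Put $\tilde\phi=\phi\circ\Psi$, $\tilde g=g\circ\Psi$ and $Z'=\Psi^{-1}(Z)$. Suppose that $Y'\subset Z'$ satisfies

$$|\tilde g(p')-\tilde g(p)|\le C|p'-p|^{d-1}\quad\text{for }p\in Y',\ p'\in[0,1]^l. \tag{4.5}$$

We claim that $\tilde\phi(Y')$ is null.

Let $Q$ be a closed subcube of side $\delta$ that meets $Y'$. Define

$$E_Q=\{t\in E:\gamma(t)\le\max\nolimits_Q\tilde g\},\qquad \psi(p)=\big|E_Q\cap(-\infty,\tilde\phi(p)]\big|.$$

Then $\tilde\phi(Y'\cap Q)\subset E_Q\cap\tilde\phi(Q)$, and the latter set has measure $\operatorname{osc}_Q\psi$. The function $\psi$ is Lipschitz, with $\nabla\psi=\mathbf 1_{E_Q}(\tilde\phi)\nabla\tilde\phi$ a.e. By (4.4) and (4.5),

$$|\nabla\psi|\le C\delta^{d-1}\mathbf 1_{Q\setminus Z'}\quad\text{a.e. in }Q.$$

Morrey's inequality with exponent $q=d+1$, together with $\delta^d\le|Q|$, gives

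$$\operatorname{osc}_Q\psi\le C\delta^d\Big(\frac{|Q\setminus Z'|}{|Q|}\Big)^{1/q}\le C|Q|^{1-1/q}|Q\setminus Z'|^{1/q}.$$

Cover $Z'$ by non-overlapping dyadic subcubes with $\sum|Q\setminus Z'|<\varepsilon$, and sum over those that meet $Y'$. By Hölder's inequality, the outer measure of $\tilde\phi(Y')$ is at most $C\varepsilon^{1/q}$. This proves the claim.

If $d=2$, then (4.5) holds with $Y'=Z'$ on every closed square in $\Omega$, and the lemma follows. Assume from now on that $d\ge3$.

*Step 2.* Apply Norton's lemma to $Y=Z\cap\{\nabla g=0\}$, with $r=d-3$, and to the functions $\partial_1g,\dots,\partial_dg$. We obtain

$$|\nabla g(x')|\le C_i|x'-x|^{d-2}\quad\text{for }x\in Y_i,\ x'\in V_i.$$

Each $V_i$ is a point or the image of a cube under a Lipschitz map $\Psi$. Integrating $\nabla g$ along the images of segments gives (4.5) for $Y'=\Psi^{-1}(Y_i)$. By Step 1, $\phi(Y)$ is null.

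*Step 3.* Cover $Z\setminus Y$ by the interiors of countably many closed $C^1$ coordinate cubes $Q$ in which $g$ is the first coordinate $p_1$. For one such cube, let $\mu_+(r)$ and $\mu_-(r)$ be the maximum and the minimum of $\phi$ on $Q\cap\{p_1\ge r\}$. Both are Lipschitz functions of $r$.

Let $p\in Z$ be interior to $Q$, and put $r=p_1$ and $t=\phi(p)$. Since $\gamma(t)=r$, the function $\phi$ omits the value $t$ on the connected set $Q\cap\{p_1>r\}$. If $\phi<t$ there, then

$$t=\mu_+(r)\ge\mu_+(r+\tau)\ge\phi(p+\tau e_1)=t-o(\tau)\quad\text{as }\tau\downarrow0.$$

So $t$ is a value of $\mu_+$ at a point where its right derivative vanishes. If $\phi>t$ there, the same holds for $\mu_-$. For a Lipschitz function of one variable, such values form a null set. Hence $\phi(Z\setminus Y)$ is null. $\square$

We can now separate the region governed by the penalty from the region governed by the energy.

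**Lemma 4.4** *Assume that A3 holds or that $\lambda\ge\sup_\Omega g$. Let $(u,v)$ be a $\lambda$-pair.*

*(i) At almost every point, either $\nabla u=\nabla v$ or $\max\{S(u),S(v)\}\le\lambda$.*

*(ii) If $u$ is a $\lambda$-limit for the given $G$, then $\mathcal F_0'(u)(u-v)\le0$.*

PROOF. We first find an open set $O\subset\mathbb R\setminus\{0\}$, with null complement, on which $T\le\lambda$. If $\lambda\ge\sup_\Omega g$, Lemma 4.2 allows $O=\mathbb R\setminus\{0\}$.

Under A3, take $O=\{t\ne0:\gamma(t)<\lambda\}$ and $E=\{t\ne0:\gamma(t)\ge\lambda\}$. Let $\phi(x)\in E$. By Lemma 4.2, on balls shrinking to $x$ we have

$$|\nabla\phi|_\infty\le S(u)+S(v)-2g\le2\big(\gamma(\phi(x))-g(x)\big)+o(1)\quad\text{a.e.}$$

This gives (4.4), so $E$ is null and $O$ has the required properties.

By (4.3), $S(u),S(v)\le\lambda$ a.e. on $\phi^{-1}(O)$. The gradient of a Lipschitz function vanishes a.e. on the preimage of a null set, so $\nabla\phi=0$ a.e. elsewhere. This proves (i).

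For (ii), let $u_j=u^{h_j}_{\lambda,k_j}\to u$, and write $h,k,\phi_j$ as before. Take $\chi\in C_c(O)$ with $0\le\chi\le1$, and put

$$\eta(r)=\int_0^r\chi^2,\qquad \zeta(r)=\int_0^r\chi,\qquad\theta=\eta(\phi_j).$$

Then $\partial^h_e\theta=\vartheta\,(s^h_e(u_j)-s^h_e(v))$, where $\vartheta\in[0,1]$ is the mean of $\chi^2$ between the two end values of $\phi_j$. Hence $u_j-\theta\in\mathcal K_h$.

For large $j$, every edge with $\vartheta\ne0$ lies in $\phi^{-1}(O)$, so $s^h_e(v)\le\lambda$ there by (F1). Since $(a/\lambda)^k(a-\lambda)\ge-\lambda/k$ for all $a\ge0$, (4.1) yields

$$\mathcal F_h'(u_j)\theta\le C/k.$$

By the Cauchy–Schwarz inequality,

$$\partial_e^hu_j\,\partial_e^h\theta=\partial^h_ev\,\partial^h_e\theta+\vartheta(\partial^h_e\phi_j)^2\ge\partial^h_ev\,\partial^h_e\theta+\big(\partial^h_e\zeta(\phi_j)\big)^2.$$

We pass to the limit using (F3) and weak lower semicontinuity. As $|\nabla\zeta(\phi)|^2=\nabla\phi\cdot\nabla\eta(\phi)$, the result is $\mathcal F_0'(u)\eta(\phi)\le0$. Finally, let $\chi\uparrow\mathbf 1_O$. Since the complement of $O$ is null, $\eta(\phi)\to\phi$ in $H^1(D)$, and (ii) follows. $\square$

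The main convergence result follows from this lemma.

**Theorem 4.1** *Assume A2.*

*(a) If A3 holds, there is $w\in\mathcal K_0$, depending only on $\Omega$, $g$ and $u_0$, with the following property. For every $\lambda>0$, $u^h_{\lambda,k}$ converges uniformly as $(h,k)\to(0,\infty)$. Its limit $u_\lambda$ is the solution of Problem 1.2 with $g$ replaced by the function $g_\lambda$ in (1.3).*

*(b) If $\lambda\ge\sup_\Omega g$, then $u^h_{\lambda,k}$ converges uniformly as $(h,k)\to(0,\infty)$ without A3.*

PROOF. (a) Fix $0<\lambda_0<\inf g$. Since $S\ge g$, Lemma 4.4(i) shows that $\mathcal M_{\lambda_0}$ consists of one function $w$. The sets $\mathcal M_\lambda$ are non-empty and nested, so $w\in\mathcal M_\lambda$ for every $\lambda>0$.

The feasible set for the bound $g_\lambda$ is

$$\mathcal C_\lambda=\{v\in\mathcal K_0:S(v)\le\max\{\lambda,S(w)\}\ \text{a.e.}\}.$$

Let $u$ be any $\lambda$-limit for the given $G$. Lemma 4.4(i), applied to $(u,w)$, gives

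$$\max\{\lambda,S(u)\}=\max\{\lambda,S(w)\}\quad\text{a.e.}$$

Hence $u\in\mathcal C_\lambda$, and $(u,v)$ is a $\lambda$-pair for every $v\in\mathcal C_\lambda$. By Lemma 4.4(ii), $u$ is the unique minimizer of the strictly convex functional $\mathcal F_0$ over $\mathcal C_\lambda$. Convergence now follows from (F2).

(b) Let $u$ and $v$ be two $\lambda$-limits for the given $G$. Adding the inequalities of Lemma 4.4(ii) for $(u,v)$ and $(v,u)$ gives $\int_D|\nabla(u-v)|^2\le0$. So $u=v$, and (F2) again gives convergence. $\square$

For $h>0$, let $u^h_{\lambda,\infty}$ be the limit provided by Theorem 3.1.

**Corollary 4.1** *In either case of Theorem 4.1,*

$$\lim_{k\to\infty}\ \sup_{h>0}\|u^h_{\lambda,k}-u^h_{\lambda,\infty}\|_\infty=0. \tag{4.6}$$

*In case (a), $u_\lambda$ equals the solution $u^*$ of Problem 1.2 if and only if*

$$\lambda\ge g+|\nabla u^*|_\infty\quad\text{a.e. on }\{|\nabla u^*|_\infty>|\nabla w|_\infty\}.$$

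PROOF. Given $\varepsilon>0$, there are $h_0>0$ and $k_0$ such that $u^h_{\lambda,k}$ is within $\varepsilon$ of the joint limit for $h\le h_0$ and $k\ge k_0$. The same is then true of $u^h_{\lambda,\infty}$. Theorem 3.1 covers the finitely many mesh sizes above $h_0$, which proves (4.6). The second assertion is the condition $u^*\in\mathcal C_\lambda$. $\square$

**Remark 4.1** If $u_0=0$ in case (a), taking $G=0$ and $h=0$ shows that $w=0$. Then $g_\lambda=\min\{g,[\lambda-g]_+\}$, so the limit has zero gradient a.e. on $\{g\ge\lambda\}$, where the original constraints are loosest.

## 5 A divergent example

We now show that neither the smoothness in Theorem 4.1(a) nor the threshold in Theorem 4.1(b) can be lowered in general.

**Theorem 5.1** *Let $d\ge2$, $0<\nu<1$ and $\Lambda>0$. There are a smooth domain $\Omega$, a bound $g\in C^{d-2,\nu}(\mathbb R^d)$ with $\sup_\Omega g=\max g=\Lambda$, and a datum $u_0$, all as in A2, with the following property. For every $0<\lambda<\Lambda$ and every $G$ as in A2, the functions $u^0_{\lambda,k}$ have no uniform limit as $k\to\infty$, and (4.6) fails.*

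PROOF. Put $a=d-2+\nu$. Choose $\beta\in(a,d-1)$ so close to $d-1$ that there is $\sigma$ with

$$(d-1)/\beta^2<\sigma<1/a. \tag{5.1}$$

*Step 1: Whitney's arc.* We recall the construction of [15], with the exponent we need. Let $N=2^d$ and $q=N^{-1/(1+\beta)}<1/2$. Let $Q$ be the unit cube, and let $p_0,p_1$ be the centres of two opposite faces. Place $N$ disjoint homothetic copies $H_jQ$, of ratio $q$, in the interior of $Q$.

Join $p_0$ to $H_1p_0$, each $H_jp_1$ to $H_{j+1}p_0$, and $H_Np_1$ to $p_1$ by disjoint polygonal arcs $I_0,\dots,I_N$. Apart from their endpoints, these arcs lie in the interior of $Q$ and avoid the copies. Iteration produces an arc $\Gamma=\bigcup I_j\cup\bigcup H_j\Gamma$ and a continuous function $W$ on $\Gamma$ with

$$W=j/N\ \text{ on }I_j,\qquad W\circ H_j=(j-1+W)/N.$$

The function $W$ is locally constant on $\Gamma$ near each $I_j$. By compactness, two points with different values of $W$ that do not lie in one $H_jQ$ are at distance at least some $c_0>0$. Rescaling from the smallest cube of the construction that contains both points gives

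$$|W(x)-W(x')|\le C|x-x'|^{1+\beta}\quad\text{on }\Gamma.$$

By Whitney's extension theorem [12, Chapter VI], with all higher jets equal to zero, $W$ extends to a compactly supported function in $C^{d-1}(\mathbb R^d)$ with $|\nabla W|\le C\operatorname{dist}(\cdot,\Gamma)^\beta$. We multiply $W$ by $7$, so that $W(p_0)=0$ and $W(p_1)=7$.

Truncating the regularized distance of [12, Chapter VI] gives a function $\Delta$ with $0\le\Delta\le1/3$ that is comparable to $\min\{1,\operatorname{dist}(\cdot,\Gamma)\}$. It is smooth off $\Gamma$, with $|\nabla^j\Delta|\le C_j\Delta^{1-j}$.

*Step 2: the data.* Choose smooth functions $\eta_1,\eta_2,\pi_1,\pi_2,\omega:\mathbb R\to[0,1]$ as follows.

- $\eta_1$ rises from $0$ to $1$ on $[1,2]$, and $\eta_2$ does so on $[5,6]$. Both are locally constant elsewhere.
- $\pi_1=1$ on $[1,2]$ and $\pi_1=0$ on $[3,\infty)$.
- $\pi_2=1$ on $[5,6]$ and $\pi_2=0$ on $(-\infty,4]$.
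- $\omega$ is periodic, and takes each of the values $0$ and $1$ on intervals longer than $\log(2\beta/a)$.

Put $\omega_1(r)=\omega(\log\log(1/r))$ and $\omega_2=1-\omega_1$. For $i=1,2$, there is an unbounded set $\mathcal N_i$ of integers $k$ such that

$$\omega_i=1\quad\text{on }[k^{-1/a},k^{-1/(2\beta)}]. \tag{5.2}$$

Define $\rho=0$ on $\Gamma$ and, elsewhere,

$$\rho=\Delta^\beta+\Delta^a\big(\pi_1(W)\omega_1(\Delta)+\pi_2(W)\omega_2(\Delta)\big).$$

Let $g=\Lambda(1-\kappa\rho)$, where $\kappa>0$ satisfies $\kappa\rho\le1/2$. Off $\Gamma$ we have $|\nabla^j\rho|\le C\Delta^{a-j}$ for $0\le j\le d-1$. Hence $g\in C^{d-2,\nu}(\mathbb R^d)$.

Let $\Omega$ be a large ball with two small closed balls about $p_0$ and $p_1$ removed, on which $W<1$ and $W>6$ respectively. Let $\xi$ be a smooth cutoff supported in the large ball and equal to $1$ near $\Gamma$ and the two holes. For small $\kappa'>0$, the functions $v_i=\kappa'\xi\,\eta_i(W)$ satisfy

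$$|\nabla v_i|\le\tfrac12\Lambda\kappa\Delta^\beta\le g,\qquad S(v_i)\le\Lambda(1-\tfrac12\kappa\rho). \tag{5.3}$$

They agree outside $\Omega$. With $u_0=v_1$, both belong to $\mathcal K_0$.

*Step 3: an energy bound.* Write $u_k=u^0_{\lambda,k}$. For $|r|\le g$, Taylor's formula gives

$$\tfrac12g^{k-1}r^2\le\frac{(g+r)^{k+1}+(g-r)^{k+1}-2g^{k+1}}{k(k+1)}\le(g+|r|)^{k-1}r^2.$$

Since $\mathcal F_0$ is bounded on $\mathcal K_0$, comparing $u_k$ with $v_i$ in Problem 4.1 yields

$$\int_D\Big(\frac g\Lambda\Big)^{k-1}|\nabla u_k|^2\le2\int_D\Big(\frac{S(v_i)}\Lambda\Big)^{k-1}|\nabla v_i|^2+C\Big(\frac\lambda\Lambda\Big)^k.$$

Let $k\in\mathcal N_i$ be large. We estimate the integrand on the right using (5.3).

- Where $\Delta\le k^{-\sigma}$, it is at most $Ck^{-2\beta\sigma}$.
- Where $k^{-\sigma}\le\Delta\le k^{-1/(2\beta)}$ and $\nabla v_i\ne0$, we have $\pi_i(W)=\omega_i(\Delta)=1$, so $\rho\ge k^{-a\sigma}$.
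- Where $\Delta\ge k^{-1/(2\beta)}$, we have $\rho\ge k^{-1/2}$.

As $a\sigma<1$, the integrand decays faster than any power of $k$ in the last two regions. Hence

$$\int_D(g/\Lambda)^{k-1}|\nabla u_k|^2\le Ck^{-2\beta\sigma}. \tag{5.4}$$

*Step 4: flatness along part of the arc.* Let $U_1=\{W>3\}$ and $U_2=\{W<4\}$, so that $\pi_i(W)=0$ on $U_i$. Fix a closed subarc $\Gamma'\subset\Gamma\cap U_i$ with endpoints $x,x'$. Let $k\in\mathcal N_i$ be large, and put $\delta=k^{-1/\beta}$.

Within distance $3\sqrt d\,\delta$ of $\Gamma'$ we have $\pi_i(W)=0$ and $\Delta^\beta\le C/k$. By (5.2), $\omega_{3-i}(\Delta)$ can be non-zero there only if $\Delta^a\le1/k$. Thus $\rho\le C/k$ on this neighbourhood, and the weight in (5.4) is bounded below there by a positive constant.

Join $x$ to $x'$ by a chain of distinct closed cubes $Q_l$ of the $\delta$-grid, each meeting $\Gamma'$ and touching the next. The chain has at most $C\delta^{-d}$ members, and the tripled cubes $3Q_l$ have bounded overlap. By Poincaré's inequality, the means of $u_k$ over $Q_l$ and $Q_{l+1}$ differ by at most

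$$C\Big(\delta^{2-d}\int_{3Q_l}|\nabla u_k|^2\Big)^{1/2}.$$

We sum along the chain and use the Cauchy–Schwarz inequality, (5.4) and the uniform Lipschitz bound. By (5.1),

$$|u_k(x)-u_k(x')|\le C\delta+C\delta^{1-d}k^{-\beta\sigma}=C\delta+Ck^{(d-1)/\beta-\beta\sigma}\to0$$

as $k\to\infty$ in $\mathcal N_i$.

*Step 5: divergence.* Suppose that $u_k\to u$ uniformly. By Step 4, $u$ is constant on every subarc of $\Gamma$ contained in $U_1$ or in $U_2$. These two open sets cover $\Gamma$, so $u$ is constant on $\Gamma$. But the Dirichlet data give $u(p_0)=0$ and $u(p_1)=\kappa'$, a contradiction.

Finally, for fixed $k$ we have $u^h_{\lambda,k}\to u_k$ as $h\to0$. Indeed, the restriction of $u_k$ is admissible by (F1), and its discrete objective values converge by (F3). By weak lower semicontinuity, every cluster point of $u^h_{\lambda,k}$ therefore solves Problem 4.1 with $h=0$.

If (4.6) held, the family $u^h_{\lambda,k}$ would be Cauchy in $k$ uniformly in $h$. Letting $h\to0$, so would $u_k$, which we have just excluded. $\square$

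## 6 Conclusion

With $\lambda$ fixed and a strongly convex cost, increasing the power in Wang's penalty equation solves a double obstacle problem with tightened bounds. This gives the original solution exactly when that solution satisfies the tightened bounds. For Problem 1.2, the convergence is uniform in the mesh if $g\in C^{d-2,1}$, or if $g$ is continuous and $\lambda\ge\sup_\Omega g$. One family of examples shows that neither condition can be relaxed in general, on the Hölder scale or in $\lambda$.

We have not obtained a rate in (4.6) for general $\lambda$. Mesh uniformity for general asymmetric bounds is also not addressed here, although Theorem 3.1 gives the limit for such bounds on each mesh.
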